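# OPTIMAL POLYNOMIAL-TIME PREDICTION EXPONENTS FOR DARCY FLOW UNDER MODEL UNCERTAINTY, ASSUMING LOCAL PSEUDORANDOM GENERATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a governing equation is uncertain, physics-informed learning can replace it with a family of plausible equations. The family restricts the solution, but fitting it is a nonconvex problem. We determine how much of this information can be used in polynomial time for Darcy flow on the unit cube in dimension $d\ge2$. The learner knows a bounded source and a $p$-parameter affine family of $\Lambda$-Lipschitz coefficients of bounded contrast. It observes the pressure at $n$ uniformly random points with Gaussian noise. Let $p$ and $\Lambda$ be powers of $n$, and let $N/n$ be the minimax squared error without the family. At the level of exponents, and in the worst case over families and sources, the optimal error is $\min\{p,N\}/n$. Assuming local pseudorandom generators, the optimal error in polynomial time is

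$$\frac{\min\{p+(p\Lambda^2)^{d/(d+2)},\,N\}}{n}.$$

Efficient learners therefore obtain the full value of the family when $\Lambda^d\le p$, and no improvement in exponent when $p\Lambda^2\ge n$. The upper bound is unconditional. It comes from guided profiling, a sequence of linear least-squares problems that needs neither a warm start nor identifiable parameters. The lower bound builds a medium whose effective conductivity is pseudorandom and whose microstructure lies below the noise level.

## 1 INTRODUCTION

Physics-informed machine learning supplements observations with the residual of a governing equation (Raissi et al., 2019). A wrong equation biases the resulting prediction. Anonymous (2027) addresses this problem with *compatibility training*, which charges a prediction only for its smallest residual over a family of equations:

$$\mathcal J_{\rm comp}(u):=\mathcal L_{\rm data}(u)+\lambda\min_{\mu\in\mathcal U}\|R_\mu(u)\|^2. \tag{1}$$

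The target is the solution $u$. The physics parameter $\mu$ is a nuisance and need not be identifiable.

That work proves global recovery when the residual is jointly affine in $u$ and $\mu$. Its Darcy, Burgers, and Fisher–KPP residuals are affine in $\mu$ only, and for these its guarantees are local. The restriction matters because the objective is nonconvex. A family with $p$ parameters should allow squared error near $p/n$ from $n$ observations, but an algorithm has to find the right solution first.

We ask what prediction error an efficient algorithm can obtain from a given uncertainty family, whatever loss or architecture it uses. Existing results do not answer this question. Wang (2026) gives global polynomial-time estimators for smooth Darcy coefficients and a positive source, with nonparametric prediction rates. Atchade & Mukherjee (2026) obtain root-$n$ estimates for a fixed, identifiable, smooth model. Bandeira et al. (2023) prove lower bounds for certain Markov chain methods in related regression models. We are not aware of an earlier lower bound against all efficient predictors for Darcy flow at bounded contrast. App. B discusses these connections.

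For Darcy flow the answer depends on the roughness of the family. Roughness costs nothing statistically beyond a logarithm. It matters computationally because a fine microstructure affects the pressure mainly through an effective conductivity, which is a nonlinear function of the parameters. We show that this function can be pseudorandom.

**Contributions.** First, we determine the statistical and polynomial-time minimax exponents for affine Darcy families in every dimension $d\ge2$, for all polynomial scalings of the number of parameters $p$ and the Lipschitz bound $\Lambda$ (Sec. 2). The result concerns bounded contrast, bounded sources, and uniformly random sensors. Only its computational lower bound uses a cryptographic assumption. Second, we introduce guided profiling, which attains the polynomial-time exponent when combined with a data-only fallback, and which tolerates a misspecified family (Sec. 3). It also gives error $O(p/n)$, for fixed structural constants, for a class of nonlinear parabolic equations with known initial data. Third, we prove the matching lower bound by combining a randomized encoding with a random microstructure (Sec. 4). Under the same assumption, in dimensions two and three, minimizing Eq. 1 at a large physics weight is intractable wherever the two exponents differ.

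## 2 PREDICTION EXPONENTS UNDER MODEL UNCERTAINTY

Let $\Omega=(0,1)^d$ with $d\ge2$, and write $\|\cdot\|$ for the $L^2$ norm. Fix a contrast bound $k\in(0,1)$. For $\Lambda\ge1$, a *$(p,\Lambda)$-family* consists of a source $f$ with $|f|\le1$, modes $\phi_0,\dots,\phi_p$ with $|\phi_j|\le2$, and a nonempty compact set $\mathcal U\subseteq[-1,1]^p$ such that

$$a_\mu:=\phi_0+\sum_{j=1}^p\mu_j\phi_j\quad\text{satisfies}\quad |a_\mu-1|\le k,\quad|\nabla a_\mu|\le\Lambda\qquad(\mu\in\mathcal U). \tag{2}$$

The residual is $R_\mu(u):=-\nabla\cdot(a_\mu\nabla u)-f$, and $u_\mu\in H_0^1(\Omega)$ is its zero. The modes may be dependent and the source may change sign.

The true solution is $u^\star=u_{\mu^\star}$ for an unknown $\mu^\star\in\mathcal U$. We observe $Y_i=u^\star(X_i)+\xi_i$ for $i\le n$, with independent uniform points $X_i$ and standard Gaussian noise $\xi_i$. The risk of a predictor is $\mathbb E\|\hat u-u^\star\|^2$. Its worst-case risk is the supremum over all $(p,\Lambda)$-families and all $\mu^\star$. A predictor may use the family, and its output need not solve any equation in it.

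A predictor is *efficient* if it is computed by randomized Boolean circuits of size $n^{O(1)}$. The circuit reads the data, a query point $x$, and the averages of $f,\phi_0,\dots,\phi_p$ on a dyadic grid of its choice with polynomially many cells. All inputs are rounded to polynomially many bits, and the output is $\hat u(x)$. This class includes any network trained in polynomial time.

Set $p=\lceil n^\alpha\rceil$ and $\Lambda=n^\beta$, with $\alpha>0$ and $\beta\ge0$. The *exponent* of a class of predictors is the infimum of all $\gamma$ for which some member has worst-case risk $O(n^{\gamma-1})$. Thus $n^\gamma$ is an effective number of unknowns. We write $\gamma_{\rm stat}$ for all predictors, $\gamma_{\rm eff}$ for efficient predictors, and $\gamma_{\rm data}$ for predictors that ignore the family.

**Assumption 1 (Local pseudorandom generators).** *For every $S>1$ there are a constant $r$ and random maps $G:\{\pm1\}^\ell\to\{\pm1\}^{\lfloor\ell^S\rfloor}$, one for each $\ell$, in which every output depends on at most $r$ inputs and the following holds. For every family of randomized circuits of size $\ell^{O(1)}$ and all large $\ell$, the advantage in distinguishing $(G,G(z))$ from $(G,b)$ is at most $1/3$. Here $z$ and $b$ are uniform strings.*

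This follows from the main assumption of Daniely & Vardi (2021) when security is required against circuits. The standard candidate is due to Goldreich (2000).

**Theorem 1 (Statistical and polynomial-time exponents).** *For every $d\ge2$, $k\in(0,1)$, $\alpha>0$, and $\beta\ge0$,*

$$\gamma_{\rm data}=\min\Big\{\frac d{d+2},\ \frac{d(1+2\beta)}{d+4}\Big\},\qquad\gamma_{\rm stat}=\min\{\alpha,\gamma_{\rm data}\}.$$

*Under Assumption 1,*

$$\gamma_{\rm eff}=\min\Big\{\max\Big\{\alpha,\ \frac{d(\alpha+2\beta)}{d+2}\Big\},\ \gamma_{\rm data}\Big\}. \tag{3}$$

*The upper bound in Eq. 3 holds without the assumption.*

Table 1 shows the three regimes in which the family carries statistical information.

Table 1: Optimal risks at the level of exponents when $\alpha<\gamma_{\rm data}$. The efficient lower bounds in the last two rows use Assumption 1.

| Roughness | Any predictor | Efficient predictor | Value of the family in polynomial time |
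|---|---|---|---|
| $\Lambda\le p^{1/d}$ | $p/n$ | $p/n$ | full |
| $p^{1/d}<\Lambda<\sqrt{n/p}$ | $p/n$ | $(p\Lambda^2)^{d/(d+2)}/n$ | partial |
| $\Lambda\ge\sqrt{n/p}$ | $p/n$ | $n^{-2/(d+2)}$ | none |

For example, take $d=2$, $p=n^{1/10}$, and $\Lambda=n^{1/2}$. Risk $O(n^{-9/10}\log n)$ is attainable. Under Assumption 1, no efficient predictor improves on the data-only rate $n^{-1/2}$ by any power of $n$. By Theorem 5 below, this remains true for $f\equiv1$ and arbitrarily small fixed contrast.

## 3 GUIDED PROFILING AND GLOBAL RECOVERY

This section gives the algorithm. We first state a recovery theorem for abstract nuisance-affine equations and then verify its hypothesis for elliptic and parabolic families.

### 3.1 Guided Profile

Write the equations in fixed-point form $u=T_\mu u$. For a frozen prediction $u$, the possible updates $\{T_\mu u\}$ form an affine space. Guided profiling regresses fresh observations on this space.

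Let $\mathcal H=L^2(P)$ for a known design distribution $P$, and let $\mathcal V\subseteq\mathcal H$ be a subspace. Let $T_\mu:\mathcal V\to\mathcal V$ be measurable and affine in $\mu\in\mathbb R^D$. Let $W$ be an injective self-adjoint operator with $0\preceq W\preceq I$, and put $\langle v,v'\rangle_W:=\langle v,Wv'\rangle$.

**Algorithm 1: Guided Profiling**

1. Choose $u^0\in\mathcal V$, $\kappa\in(0,1)$, and a number of rounds $L\le n/2$.
2. Form disjoint batches $I_t$ of sizes $n_t=\lceil\frac n2(1-\sqrt\kappa)\kappa^{(L-t)/2}\rceil$, for $t=1,\dots,L$.
3. For $t=1,\dots,L$, let $u^t$ minimize
$$\|v\|_W^2-\frac2{n_t}\sum_{i\in I_t}Y_i\,(Wv)(X_i)\qquad\text{over }v\in\{T_\mu u^{t-1}:\mu\in\mathbb R^D\}. \tag{4}$$

Each round is a linear least-squares problem in $D$ variables. To compare it with compatibility training, write $\varrho_\mu=u-T_\mu u$ for the preconditioned residual at the current prediction. Up to a term independent of $\mu$, the objective in Eq. 4 is an unbiased estimate of

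$$\|\varrho_\mu\|_W^2-2\langle\varrho_\mu,\,u-u^\star\rangle_W.$$

The ordinary profile minimizes only the first term. The second term favors the equation whose residual explains the current prediction error.

**Theorem 2 (Global recovery by guided profiling).** *Let $(X_i,Y_i)$ be independent and identically distributed, with $X_i\sim P$, $\mathbb E[Y_i\mid X_i]=u^\star(X_i)$, and $\mathbb E[Y_i^2\mid X_i]\le s^2$. Suppose that*

$$\min_{\mu\in\mathbb R^D}\|T_\mu u-u^\star\|_W\le\kappa\|u-u^\star\|_W+\eta\qquad(u\in\mathcal V). \tag{5}$$

*Then, from every initial prediction,*

$$\mathbb E\|u^L-u^\star\|_W^2\le\kappa^L\|u^0-u^\star\|_W^2+\frac{\eta^2+8s^2D/n}{(1-\kappa)^2}. \tag{6}$$

The theorem requires contraction only for the best equation. The selected parameters may leave $\mathcal U$ and need not converge.

### 3.2 Darcy Flow

Let $A=-\Delta$ with Dirichlet conditions, and define $T_\mu u:=u-A^{-1}R_\mu(u)$ on $H_0^1(\Omega)$. For $\mu\in\mathcal U$, this map contracts the energy norm, but point observations do not control that norm. They control $L^2$, where the map need not contract. We use an intermediate norm. For $\tau>0$, set $W=\tau^2A(I+\tau^2A)^{-1}$. Expanding in eigenfunctions of $A$ gives

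$$\|v\|_W^2=\min\big\{\|v_0\|^2+\tau^2\|\nabla v_1\|^2:\ v=v_0+v_1,\ v_1\in H_0^1\big\}. \tag{7}$$

**Lemma 1 (Contraction below the observation norm).** *For $\mu\in\mathcal U$ and $u,u'\in H_0^1(\Omega)$,*
$$\|T_\mu u-T_\mu u'\|_W\le(k+\tau\Lambda)\|u-u'\|_W.$$

This norm underweights low frequencies, so we estimate them again at the end. Let $P_\omega$ project onto the orthonormal eigenfunctions $e$ of $A$ with eigenvalue at most $\omega^2$. Let $z_\omega:=\sum_e\big(\frac1n\sum_iY_ie(X_i)\big)e$, summed over the same eigenfunctions. The final prediction is

$$\hat u:=z_\omega+(I-P_\omega)u^L.$$

**Theorem 3 (Prediction from an arbitrary Darcy family).** *Fix a $(p,\Lambda)$-family. Let $u^\star\in H_0^1(\Omega)$ be arbitrary, and let the observations satisfy the conditions of Theorem 2 with uniform design. Put $\eta_{\mathcal U}:=\min_{\mu\in\mathcal U}\|\nabla A^{-1}R_\mu(u^\star)\|$. Take*

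$$u^0=0,\quad\tau=\frac{1-k}{2\Lambda},\quad\kappa=\frac{1+k}2,\quad L=\Big\lceil\frac{2\log n}{1-k}\Big\rceil,\quad\omega=(p\Lambda^2)^{1/(d+2)},$$

*and assume $L\le n/2$. Then*

$$\mathbb E\|\hat u-u^\star\|^2\le\frac{133}{(1-k)^4}\Big(s^2\,\frac{p+(p\Lambda^2)^{d/(d+2)}}n+\eta_{\mathcal U}^2\Big). \tag{8}$$

*In the model of Sec. 2, an efficient predictor satisfies the same bound up to a constant depending on $d$ and $k$.*

The quantity $\eta_{\mathcal U}^2$ is the compatibility loss of the true solution, measured in $H^{-1}$. It vanishes when the family contains the true equation. The bound has no logarithmic factor and does not depend on the conditioning of the modes.

### 3.3 Nonlinear Parabolic Families

Theorem 2 also applies to equations on $\mathbb T^d\times(0,H)$, $d\ge1$, of the form

$$u_t=\nabla\cdot(a_\mu\nabla u)+\nabla\cdot F_\mu(x,t,u)+g_\mu(x,t,u), \tag{9}$$

with a known initial value in $L^2$. Here $a_\mu,F_\mu,g_\mu$ are affine in $\mu\in\mathbb R^p$. For each $\mu$, these functions and $\nabla_xa_\mu$ are bounded and measurable. We add $q$ free parameters that describe the slow part of the solution.

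**Theorem 4 (Parabolic families).** *Let $u^\star\in L^2$ be a weak solution of Eq. 9 at $\mu^\star$. Suppose that, for known $\nu>0$, $k\in(0,1)$, $B_0$, and $B_1$,*
$$|a_{\mu^\star}-\nu|\le k\nu,\qquad\|\nabla a_{\mu^\star}\|_\infty+\mathrm{Lip}_uF_{\mu^\star}\le B_1,\qquad\mathrm{Lip}_u\,g_{\mu^\star}\le B_0.$$
*Let the observations satisfy the conditions of Theorem 2 with uniform design $P$ in space and time. Put*

$$\omega=\max\Big\{2,\ \frac{8B_1}{\nu(1-k)},\ \sqrt{\frac{8B_0}{\nu(1-k)}}\Big\},\qquad q=\omega^d\Big\lceil\frac{2\nu\omega^2H}{1-k}\Big\rceil.$$

*If $L=\lceil2\log n/(1-k)\rceil\le n/2$, guided profiling attains risk at most $33s^2(p+q)/((1-k)^2n)$ in $L^2(P)$. Each round needs $p+1$ solves of the constant-coefficient heat equation.*

The bound grows at most linearly with the horizon. Polynomial nonlinearities are covered by clipping their argument at a known bound on $u^\star$. This includes Burgers flow with uncertain viscosity and Fisher–KPP dynamics with uncertain diffusivity and reaction rate.

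## 4 UNCERTAINTY FAMILIES THAT RESIST EFFICIENT PREDICTION

### 4.1 A Pseudorandom Effective Medium

The roughness term in Eq. 8 is necessary for every efficient predictor.

**Theorem 5 (Computational lower bound).** *Let Assumption 1 hold, let $d\ge2$, $k\in(0,1)$, and $\alpha,\beta>0$, and suppose*

$$0<\gamma<\min\Big\{d\beta,\ \frac{d(\alpha+2\beta)}{d+2},\ \frac d{d+2}\Big\}.$$

*Every efficient predictor has worst-case risk at least $n^{\gamma-1}$ for all large $n$. The hard families have $\mathcal U=[-1,1]^p$ and a constant source. If $\beta>1/(d+2)$ and $\alpha+2\beta>1$, the source can be taken to be $f\equiv1$.*

The construction has two scales. We divide part of the domain into blocks and assign one output bit of a generator to each block. The seeds are the parameters $\mu$. Each block contains many small cells of side about $1/\Lambda$.

The coefficient must be affine in $\mu$, whereas the output bits are nonlinear in $\mu$. We resolve this by giving each cell a randomly masked sum of seed bits. Its value is affine in the seed, but its distribution depends only on the output bit. The two possible distributions first differ in their $r$-th moment, and that moment changes the mean pressure.

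The learner knows the masks. However, the difference between the actual pressure and its average over the masks is too small to reveal a seed. The observations thus behave as if each block had its own unknown conductivity. Predicting better than that would distinguish the generator from random bits.

### 4.2 Consequences for Compatibility Training and Family Design

The obstruction is purely computational. Let $\mathcal L_{\rm data}(u)=\frac1n\sum_i(Y_i-u(X_i))^2$ in Eq. 1.

**Proposition 1 (Exact minimization attains the parametric exponent).** *In the model of Sec. 2 with $n\ge2$, least squares over a finite net of the family has risk at most $Cp\log(n\Lambda)/n$, where $C=C(d,k)$. If $d\le3$ and $\lambda\ge n^2$, the same bound holds for every measurable predictor that minimizes $\mathcal J_{\rm comp}$ over $H^2\cap H_0^1$ to within $1/n$.*

**Corollary 1 (Hardness of compatibility training).** *Let Assumption 1 hold, with $d\in\{2,3\}$, $\lambda\ge n^2$, and $\alpha<\min\{d\beta,\gamma_{\rm data}\}$. No efficient predictor comes within mean squared distance $O(1/n)$ of such an approximate minimizer, uniformly over families and true parameters.*

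Theorem 1 also gives a rule for choosing a family. If $a_\mu-1$ is a combination of the lowest $p$ Fourier modes, Bernstein's inequality gives $\Lambda\le Cp^{1/d}$, and Theorem 3 gives risk $O(p/n)$. A learned or multiscale basis can be much rougher. For such a basis, the number of parameters alone does not guarantee efficient prediction at rate $p/n$.

## 5 CONCLUSION

For affine Darcy families, the number of parameters governs the statistical exponent until the data-only rate takes over. Assuming local pseudorandom generators, efficient prediction pays for an additional $(p\Lambda^2)^{d/(d+2)}$ effective unknowns in the worst case. Guided profiling attains this price through linear least squares. Under the same assumption, no efficient method can lower its exponent, whichever physics loss it uses.

## A NOTATION

Table 2: Main symbols.

| Symbol | Meaning |
|---|---|
| $p,\Lambda,k$ | Number of parameters, Lipschitz bound, contrast bound |
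| $A,P_\omega$ | Dirichlet operator $-\Delta$; projection onto eigenvalues at most $\omega^2$ |
| $T_\mu,W,\kappa$ | Fixed-point map, weight operator, contraction factor |
| $w[a],w_0$ | Solution with source $1$ and coefficient $a$; the case $a=1$ |
| $\Gamma$ | Orthogonal projection of $L^2(\Omega;\mathbb R^d)$ onto $\nabla H_0^1(\Omega)$ |
| $h,M,\delta$ | Block side, number of blocks, cell side |
| $b_j,\sigma_c$ | Label of block $j$; sign vector of cell $c$ |
| $\theta,\zeta$ | Amplitudes of the microstructure and the source |
| $r,\ell,K$ | Locality, seed length, number of seeds |

## B RELATED WORK

**Rates for physics-informed regression.** Nickl et al. (2020) obtain minimax prediction rates for Sobolev classes of Darcy coefficients. Doumèche (2026) and Gogolashvili (2026) study a known linear equation that holds approximately. These are statistical results. Our formulas for $\gamma_{\rm data}$ and $\gamma_{\rm stat}$ follow from standard projection, entropy, and Assouad arguments (Tsybakov, 2009). The new part of Theorem 1 is Eq. 3.

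**Computation for PDE inverse problems.** Wang (2026) is the closest global algorithmic result. It also recovers the coefficient, which we do not attempt. Its prediction rate is the regression rate for the smoothness class of the solution, so it does not quantify the gain from a finite family. Atchade & Mukherjee (2026) debias a residual score by a term linear in the data misfit, as Eq. 4 also does. Their analysis is asymptotic for a fixed identifiable model. Their Remark 3 describes estimation on the solution manifold as intractable in practice. Theorem 1 determines, for affine Darcy families and under Assumption 1, when its rate is attainable by any efficient method.

**Fixed-point methods.** Composing a contraction with a regression step is the principle of projected value iteration (Tsitsiklis & Van Roy, 1997), and Theorem 2 adapts that argument. Linearity in the parameter is used by Kohn & Lowe (1988) and Kügler (2003) for elliptic equations, and by Dattner & Klaassen (2015) for ordinary differential equations. Talitckii & Peet (2025) use Picard iteration for parameter estimation. Eq. 7 is a quadratic $K$-functional (Bergh & Löfström, 1976). The free parameters in Theorem 4 follow the idea of determining modes (Foias & Prodi, 1967).

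**Homogenization and hardness.** It is known that coarse data see mainly the homogenized coefficient (Nolen et al., 2010; Frederick & Engquist, 2014). Our fluctuation estimate follows the single-cell resampling method of Naddaf & Spencer (1998) and Gloria & Otto (2011). The masking in Lemma 4 is a simple randomized encoding in the sense of Feige et al. (1994) and Ishai & Kushilevitz (2000). Daniely & Vardi (2021) derive hardness of improper learning from local generators. We combine these ideas so that the elliptic equation decodes the encoding.

## C PROOFS OF FORMAL STATEMENTS

**Setting and conventions.** Constants $c,C$ may depend on $d$ and $k$. From App. C.5 on, they may also depend on the fixed quantities $\epsilon,r,\rho$ introduced there. We use the following standard facts.

The energy estimate and the identity $-a_\mu\Delta u_\mu=f+\nabla a_\mu\cdot\nabla u_\mu$ give

$$\|\nabla u_\mu\|\le C,\qquad\|\nabla^2u_\mu\|=\|\Delta u_\mu\|\le C\Lambda. \tag{10}$$

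The equality follows from the sine expansion on the cube. The operator $A$ has at most $\omega^d$ eigenvalues in $[0,\omega^2]$.

If $|a-1|\le k$, $t>d$, and $v\in H_0^1$ solves $-\nabla\cdot(a\nabla v)=g+\nabla\cdot F$, then

$$\|v\|_\infty\le C_t\big(\|g\|_{L^{t/2}}+\|F\|_{L^t}\big) \tag{11}$$

(Gilbarg & Trudinger, 2001, Theorem 8.16). In particular, all solutions in Sec. 2 are bounded by a constant $B$.

By Pinsker's inequality, the laws of the $n$ observations under regression functions $v$ and $v'$ satisfy

$$\mathrm{TV}\le\tfrac12\sqrt n\,\|v-v'\|. \tag{12}$$

### C.1 Global Recovery by Guided Profiling

*Proof of Theorem 2.* Put $\rho_0=\sqrt\kappa$. The batches exist because $\sum_tn_t\le n/2+L\le n$.

Condition on the batches before round $t$. Let $v_0$ be the $W$-orthogonal projection of $u^\star$ onto the affine space in Eq. 4. Let $\psi_1,\dots,\psi_m$, with $m\le D$, be a $W$-orthonormal basis of its direction space. Define

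$$Z_j=\frac1{n_t}\sum_{i\in I_t}Y_i(W\psi_j)(X_i).$$

Then $\mathbb EZ_j=\langle u^\star,\psi_j\rangle_W=\langle v_0,\psi_j\rangle_W$, and minimizing the quadratic gives

$$u^t=v_0+\sum_j(Z_j-\mathbb EZ_j)\psi_j.$$

Since $W^2\preceq W$, we have $\operatorname{Var}Z_j\le s^2\|W\psi_j\|^2/n_t\le s^2/n_t$.

Write $E_t=\mathbb E\|u^t-u^\star\|_W^2$. Pythagoras' theorem, Eq. 5, and the inequality $(\kappa x+\eta)^2\le\kappa x^2+\eta^2/(1-\kappa)$ give

$$E_t\le\kappa E_{t-1}+\frac{\eta^2}{1-\kappa}+\frac{s^2D}{n_t}.$$

Iterating proves Eq. 6, because $1-\rho_0\ge(1-\kappa)/2$ and

$$\sum_t\frac{\kappa^{L-t}}{n_t}\le\frac2{n(1-\rho_0)}\sum_{j\ge0}\rho_0^j\le\frac8{n(1-\kappa)^2}.\qquad\square$$

### C.2 Prediction for Darcy Families

*Proof of Lemma 1.* Put $m=a_\mu-1$ and $v=u-u'$. Then $T_\mu u-T_\mu u'=\mathcal Sv$, where $\mathcal Sv:=A^{-1}\nabla\cdot(m\nabla v)$. For every vector field $F$ we have $\|\nabla A^{-1}\nabla\cdot F\|\le\|F\|$.

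Let $v=v_0+v_1$ attain the minimum in Eq. 7. Both parts lie in $H_0^1$. The identity $m\nabla v_0=\nabla(mv_0)-v_0\nabla m$ gives

$$\mathcal Sv=-mv_0+\big[\mathcal Sv_1-A^{-1}\nabla\cdot(v_0\nabla m)\big].$$

Use this decomposition in Eq. 7, followed by the triangle inequality in $\mathbb R^2$:

$$\|\mathcal Sv\|_W\le\Big(k^2\|v_0\|^2+\big(k\tau\|\nabla v_1\|+\tau\Lambda\|v_0\|\big)^2\Big)^{1/2}\le k\|v\|_W+\tau\Lambda\|v_0\|.$$

Finally, $\|v_0\|\le\|v\|_W$. $\square$

*Proof of Theorem 3.* Let $\mu$ attain $\eta_{\mathcal U}$. Eq. 7 gives $\|T_\mu u^\star-u^\star\|_W\le\tau\eta_{\mathcal U}$. By Lemma 1, Eq. 5 therefore holds with $\eta=\tau\eta_{\mathcal U}$. Since $\|u^\star\|\le s$ and $\kappa^L\le1/n$, Theorem 2 gives

$$E_L\le(1-k)^{-2}\big(33s^2p/n+4\tau^2\eta_{\mathcal U}^2\big).$$

Each coefficient of $z_\omega$ is unbiased, with variance at most $s^2/n$. On the range of $I-P_\omega$ we have $I\preceq(1+(\tau\omega)^{-2})W$. The two parts of the error are orthogonal, so

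$$\mathbb E\|\hat u-u^\star\|^2\le s^2\omega^d/n+\big(1+(\tau\omega)^{-2}\big)E_L.$$

Now $p(\tau\omega)^{-2}=4(1-k)^{-2}\omega^d$ and $\tau^2+\omega^{-2}\le5/4$. This proves Eq. 8.

It remains to implement the predictor in finite precision in the model of Sec. 2, where $s^2=1+B^2$. We may assume that $n$ is large and $\omega\le n$, since otherwise the zero predictor suffices.

Represent predictions by their sine coefficients in the range of $P_n$, which has dimension at most $n^d$. Decrease $\tau$ by at most a factor of two so that $\pi\tau$ is rational. Then $W$ is a rational diagonal matrix. Since $P_n$ commutes with $W$ and $\|u^\star-P_nu^\star\|\le C/n$, the maps $P_nT_\mu$ satisfy Eq. 5 with $\eta=C/n$.

The entries of these maps are integrals of $f$ and $\phi_j$ against trigonometric polynomials of degree $O(n)$. Cell averages on a polynomial grid determine them to any inverse polynomial accuracy. We thus obtain rational maps $\tilde T_\mu$, still affine in $\mu$, with

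$$\|\tilde T_\mu u-P_nT_\mu u\|\le\tau(1+\|u\|)/n\qquad(\mu\in[-1,1]^p).$$

Because $\|v\|\le2\tau^{-1}\|v\|_W$, this changes $\kappa$ and $\eta$ by $O(1/n)$. Apply Theorem 2 to $\tilde T_\mu$ with $\kappa=(3+k)/4$ and twice as many rounds.

Each round is now the $W$-orthogonal projection of a vector of empirical sine coefficients onto a rational affine subspace. Gaussian elimination computes it exactly in polynomial time, regardless of conditioning. Projection is $1$-Lipschitz. Rounding the data and the new iterate therefore perturbs each round by $O(1/n)$ in root mean square, and adds $O(L/n)$ to $\sqrt{E_L}$. This is absorbed by the term $p/n$ in $E_L$.

Each round increases the size of the iterate by at most a polynomial factor, so bit lengths stay polynomial. The output is a trigonometric polynomial of degree $O(n)$, so rounding the query point is also negligible. $\square$

### C.3 Parabolic Families

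*Proof of Theorem 4.* Define $T_\mu u$ as the solution $v$, with the known initial value, of

$$v_t-\nu\Delta v=\Delta\big((a_\mu-\nu)u\big)+\nabla\cdot\big(F_\mu(u)-u\nabla a_\mu\big)+g_\mu(u).$$

This map is affine in $\mu$, and $T_{\mu^\star}u^\star=u^\star$. For a spatial frequency $\xi\in2\pi\mathbb Z^d$, a solution of $y'+\nu|\xi|^2y=j$ with $y(0)=0$ satisfies

$$\|y'\|^2_{L^2(0,H)}+\nu^2|\xi|^4\|y\|^2_{L^2(0,H)}\le\|j\|^2_{L^2(0,H)}.$$

Indeed, the cross term in $\|j\|^2$ equals $\nu|\xi|^2|y(H)|^2\ge0$. This estimate shows that $T_\mu$ maps $L^2$ to $L^2$.

Put $e=u-u^\star$ and $y=T_{\mu^\star}u-u^\star$. Then $y$ has zero initial value, and

$$y_t-\nu\Delta y=\Delta j_2+\nabla\cdot j_1+j_0,\qquad\|j_2\|\le k\nu\|e\|,\quad\|j_1\|\le B_1\|e\|,\quad\|j_0\|\le B_0\|e\|.$$

Split $y=y_{\rm lo}+y_{\rm hi}$ according to whether $|\xi|\le\omega$. Set

$$k'=k+\frac{B_1}{\nu\omega}+\frac{B_0}{\nu\omega^2}\le k+\frac{1-k}4.$$

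The estimate above and Parseval's identity give $\|y_{\rm hi}\|\le k'\|e\|$ and $\|\partial_ty_{\rm lo}\|\le\nu\omega^2k'\|e\|$.

Divide $(0,H)$ into $\lceil2\nu\omega^2H/(1-k)\rceil$ equal intervals. Let $V$ consist of the functions that have spatial frequencies $|\xi|\le\omega$ and are constant in time on each interval. Then $\dim V\le q$. Poincaré's inequality in time gives $\operatorname{dist}(y_{\rm lo},V)\le\frac{1-k}4\|e\|$.

The enlarged family $T_\mu u+v$, with $v\in V$, therefore satisfies Eq. 5 with $W=I$, $\kappa=(1+k)/2$, and $\eta=0$. Apply Theorem 2 with $u^0=0$ and $D\le p+q$. $\square$

### C.4 Exact Minimization

*Proof of Proposition 1.* The coefficients $a_\mu$ lie in a subset of diameter at most $2$ of a $p$-dimensional affine subspace of $L^\infty$. They have an internal $1/(n\Lambda)$-net of size at most $(1+4n\Lambda)^p$. Let $\mathcal N$ be the corresponding set of solutions.

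For $v\in\mathcal N$, put $g=v-u^\star$ and $\mathcal E(v)=\mathcal L_{\rm data}(v)-\mathcal L_{\rm data}(u^\star)$. Since $|g|\le2B$, integrating out the Gaussian noise gives

$$\mathbb Ee^{-n\mathcal E(v)/4}=\big(\mathbb Ee^{-g(X)^2/8}\big)^n\le e^{-cn\|g\|^2}.$$

Sum over $\mathcal N$ and apply Jensen's inequality. Every $\mathcal N$-valued estimator $\hat v$ then satisfies

$$c\,\mathbb E\|\hat v-u^\star\|^2\le\frac{\log|\mathcal N|}n+\frac14\mathbb E\,\mathcal E(\hat v). \tag{13}$$

The energy estimate gives $\|u_\mu-u_{\mu'}\|\le C\|a_\mu-a_{\mu'}\|_\infty$. Some fixed member of $\mathcal N$ is therefore within $C/n$ of $u^\star$. Least squares over $\mathcal N$ has $\mathbb E\,\mathcal E(\hat v)\le C/n^2$, which proves the first claim.

Now let $d\le3$. Let $\hat u$ be an approximate minimizer, with profiled parameter $\hat\mu$. Put $Z=\mathcal L_{\rm data}(u^\star)+1$, so that $\mathbb EZ=2$. Comparison with $u^\star$ gives $\mathcal E(\hat u)\le1/n$ and $\|R_{\hat\mu}(\hat u)\|\le\sqrt Z/n$. Eq. 11 with $t=4$ yields $\|\hat u-u_{\hat\mu}\|_\infty\le C\sqrt Z/n$.

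Round $a_{\hat\mu}$ to the net, and call the resulting solution $\hat v$. Eq. 10 and Sobolev embedding give $\|\nabla u_{\hat\mu}\|_{L^4}\le C\Lambda$. Hence Eq. 11 gives $\|u_{\hat\mu}-\hat v\|_\infty\le C/n$.

Thus $\|\hat u-\hat v\|_\infty\le C\sqrt Z/n$. Since $\mathcal L_{\rm data}(\hat u)\le Z$, it follows that $\mathcal E(\hat v)\le CZ/n$. Eq. 13 completes the proof. $\square$

### C.5 Local Changes of the Medium

Let $w[a]\in H_0^1$ solve $-\nabla\cdot(a\nabla w)=1$, and put $w_0=w[1]$. The weak formulation reads

$$\nabla w[a]=\nabla w_0-\Gamma\big((a-1)\nabla w[a]\big). \tag{14}$$

The projection $\Gamma$ is bounded on $L^t$ for $1<t<\infty$. To see this, extend each component $F_i$ evenly in $x_i$ and oddly in the other variables, with period two. Then $\Gamma$ becomes the periodic multiplier $\xi\xi^\top/|\xi|^2$, which is bounded on $L^t$ (Stein & Weiss, 1971). Also, $\nabla w_0=\Gamma(-x_1,0,\dots,0)$ belongs to every such $L^t$.

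**Lemma 2 (Influence of one cube).** *For each $\epsilon\in(0,1)$ there is $\theta_0\in(0,1/2]$ with the following property. If $|a-1|,|a'-1|\le\theta\le\theta_0$ and $a=a'$ outside a cube of side $l$, then*

$$\|w[a]-w[a']\|^2\le C\theta^2l^{d+2-\epsilon}.$$

*Proof.* Define $t_1$ and $t_2$ by

$$\frac1{t_1}=\frac12+\frac1d-\frac\epsilon{4d},\qquad\frac1{t_2}=\frac\epsilon{4d}.$$

Since $d\ge2$, we have $1<t_1<2<t_2$. Choose $\theta_0$ so that $\theta_0\Gamma$ has norm at most $1/2$ on both spaces. The Neumann series for Eq. 14 gives $\|\nabla w[a]\|_{L^{t_2}}\le C$.

The difference $v=w[a']-w[a]$ satisfies

$$\nabla v=-\Gamma\big((a'-1)\nabla v\big)-\Gamma\big((a'-a)\nabla w[a]\big).$$

Absorb the first term in $L^{t_1}$. The Sobolev and Hölder inequalities then give

$$\|v\|\le C\|\nabla v\|_{L^{t_1}}\le C\|(a'-a)\nabla w[a]\|_{L^{t_1}}\le C\theta\,l^{d(1/t_1-1/t_2)}.$$

The last exponent equals $(d+2-\epsilon)/2$. $\square$

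### C.6 Random Microstructures and Their Mean Pressure

The function $w_0$ is smooth and nonconstant in $\Omega$. Fix a dyadic cube $Q$, with closure in $\Omega$, on which $|\nabla w_0|\ge c$.

Divide $Q$ into $M=|Q|h^{-d}$ *blocks* of dyadic side $h$. The *core* of a block is the concentric cube of side $h/2$. Divide each core into *cells* of dyadic side $\delta\le h/2$. Write $j(c)$ for the block containing cell $c$. Let $\chi_c$ be the function $\prod_i4y_i(1-y_i)$ rescaled from the unit cube to $c$ and extended by zero.

Fix an integer $r\ge1$ and $\rho\in(0,1]$. Each cell carries a vector $\sigma_c\in\{\pm1\}^r$, with average $\bar\sigma_c$. The coefficient is

$$a=1+\theta\,\Xi,\qquad\Xi:=\sum_c\bar\sigma_c\chi_c,\qquad\theta\le\theta_0.$$

Thus $|a-1|\le\theta$ and $|\nabla a|\le4d\theta/\delta$. Given labels $b\in\{\pm1\}^M$, draw the vectors $\sigma_c$ independently, with laws $\pi_{b_{j(c)}}$, where

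$$\pi_{\pm1}(\sigma):=2^{-r}(1\pm\rho\,\sigma_1\cdots\sigma_r). \tag{15}$$

Write $w=w[a]$, and let $\bar w_b$ be its expectation given $b$.

The Efron–Stein inequality states that a function $Z$ of independent variables satisfies $\operatorname{Var}Z\le\frac12\sum_c\mathbb E(Z-Z^{(c)})^2$, where $Z^{(c)}$ resamples variable $c$ (Boucheron et al., 2013, Theorem 3.1). Apply it to each Fourier coefficient of $w$ and use Lemma 2. If $w'$ is obtained by independently resampling a fixed set of $m$ cells, we get

$$\mathbb E\|w-w'\|^2\le C\theta^2m\,\delta^{d+2-\epsilon},\qquad\mathbb E\|w-\bar w_b\|^2\le C\theta^2\delta^{2-\epsilon}. \tag{16}$$

The first bound applies the inequality conditionally on the remaining cells.

The next lemma shows that an accurate prediction reveals most labels.

**Lemma 3 (Decoding the mean pressure).** *There are affine functionals $\mathcal D_1,\dots,\mathcal D_M$ on $L^2(\Omega)$, independent of $b$, such that for every $b$ and $v$,*

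$$\frac1M\sum_j\big(\mathcal D_j(v)-b_j\big)^2\le C\theta^2+C\theta^{-2r}h^{-2}\|v-\bar w_b\|^2.$$

*The constant does not depend on $\theta$, $h$, or $\delta$.*

*Proof.* We first isolate the dependence on $b$. Eq. 14 gives

$$\nabla w=\sum_{m\ge0}(-\theta)^m(\Gamma\Xi)^m\nabla w_0.$$

Under Eq. 15, the moments of $\bar\sigma$ of order below $r$ do not depend on the label. The moment of order $r$ is a constant plus the label times $\rho\,r!/r^r$.

Expand $(\Gamma\Xi)^m$ as a sum over $m$-tuples of cells and use independence. Among the terms with $m\le r$, the expectation depends on $b$ only when $m=r$ and all cells coincide. Therefore

$$\nabla\bar w_b=F_0+c_r\theta^r\sum_cb_{j(c)}(\Gamma\chi_c)^r\nabla w_0+F_b,\qquad c_r=(-1)^r\rho\,\frac{r!}{r^r}. \tag{17}$$

Here $F_0$ is independent of $b$, with $\|F_0\|\le C$. The remainder satisfies $\|F_b\|\le C\theta^{r+1}$.

We next construct local test functions. Let $E$ be a core or a cell, with side $l$ and center $x_E$. Let $\psi_E$ be $w_0-w_0(x_E)$ times a rescaled smooth cutoff that equals one on $E$ and is supported inside the concentric cube of side $2l$. Then $\nabla\psi_E=\nabla w_0$ on $E$, and $|\nabla^m\psi_E|\le Cl^{1-m}$ for $m=1,2,3$. Write $\psi_j$ for the test function of the core of block $j$. These functions have disjoint supports.

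Define $g_c=\sqrt{\chi_c}\,\nabla w_0$ and the positive semidefinite operator $N_c=\sqrt{\chi_c}\,\Gamma\sqrt{\chi_c}$. Since $\Gamma\nabla\psi_j=\nabla\psi_j$,

$$\langle\nabla\psi_j,(\Gamma\chi_c)^r\nabla w_0\rangle=\begin{cases}\langle g_c,N_c^{r-1}g_c\rangle,&j=j(c),\\0,&j\ne j(c).\end{cases}$$

We have $\|g_c\|^2\asymp\delta^d$ and $\|\nabla\psi_c\|^2\le C\delta^d$. Testing against $\nabla\psi_c$ gives

$$\langle g_c,N_cg_c\rangle=\|\Gamma(\chi_c\nabla w_0)\|^2\ge\frac{\langle\chi_c\nabla w_0,\nabla\psi_c\rangle^2}{\|\nabla\psi_c\|^2}=\frac{\|g_c\|^4}{\|\nabla\psi_c\|^2}\ge c\|g_c\|^2.$$

Jensen's inequality for the spectral measure of $N_c$ now gives $\langle g_c,N_c^{r-1}g_c\rangle\ge c\delta^d$. Each block has $(h/2\delta)^d$ cells, so

$$m_j:=c_r\theta^r\sum_{c:\,j(c)=j}\langle g_c,N_c^{r-1}g_c\rangle\qquad\text{satisfies}\qquad|m_j|\ge c\theta^rh^d.$$

Finally, set

$$\mathcal D_j(v):=\frac{\langle v,-\Delta\psi_j\rangle-\langle F_0,\nabla\psi_j\rangle}{m_j}. \tag{18}$$

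By Eq. 17,

$$m_j\big(\mathcal D_j(v)-b_j\big)=\langle v-\bar w_b,-\Delta\psi_j\rangle+\langle F_b,\nabla\psi_j\rangle.$$

The supports are disjoint, $\|\Delta\psi_j\|^2\le Ch^{d-2}$, and $\|\nabla\psi_j\|^2\le Ch^d$. Hence the sum over $j$ of the squared right-hand sides is at most

$$Ch^{d-2}\|v-\bar w_b\|^2+Ch^d\theta^{2r+2}.$$

Divide by $M\min_jm_j^2\ge c\theta^{2r}h^d$. $\square$

### C.7 The Computational Lower Bound

The following lemma produces the law in Eq. 15 from an affine function of the input bits.

**Lemma 4 (Affine encoding of a predicate).** *Let $\mathsf P:\{\pm1\}^r\to\{\pm1\}$. Draw a key as follows. Choose $\mathcal T\subseteq\{1,\dots,r\}$ and $z\in\{\pm1\}^r$ uniformly and independently. Then choose $\varsigma\in\{\pm1\}^r$ uniformly subject to $\prod_i\varsigma_i=\mathsf P(z)\prod_{i\in\mathcal T}z_i$. Define*

$$\sigma_i(x)=\varsigma_ix_i\quad(i\in\mathcal T),\qquad\sigma_i(x)=\varsigma_i\quad(i\notin\mathcal T).$$

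*For every $x\in\{\pm1\}^r$, the vector $\sigma(x)$ has law $\pi_{\mathsf P(x)}$ with $\rho=2^{-r}$.*

*Proof.* Given $(\mathcal T,z)$, the vector is uniform among those with product $\upsilon=\mathsf P(z)\prod_{i\in\mathcal T}z_ix_i$. Its conditional law is $2^{-r}(1+\upsilon\,\sigma_1\cdots\sigma_r)$. Moreover,

$$\mathbb E\upsilon=\mathbb E_z\Big[\mathsf P(z)\prod_i\frac{1+z_ix_i}2\Big]=2^{-r}\mathsf P(x).\qquad\square$$

*Proof of Theorem 5.*

**Scales.** Choose $0<\beta_1<\beta$ and $0<\beta_2\le1$ such that

$$\beta_2<\min\{(d+2)\beta_1,\ \alpha+2\beta\},\qquad\beta_2-2\beta_1>\gamma.$$

To do so, take $d\beta_1$ strictly between $\gamma$ and the minimum in the theorem, and take $\beta_2$ just below $(d+2)\beta_1$. For the final claim of the theorem, take instead $\beta_2=1$ and $\beta_1$ just above $1/(d+2)$.

Choose dyadic numbers

$$h\asymp n^{-\beta_1},\qquad\delta\in[1/\Lambda,2/\Lambda),\qquad\zeta\asymp n^{(\beta_2-1)/2},$$

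with $\zeta\le1$, and with $\zeta=1$ if $\beta_2=1$. For a small $\epsilon\in(0,\min\{1,\alpha\})$, put $\ell=\lfloor n^\epsilon\rfloor$. Let $K$ be the largest power of two not exceeding $\min\{n^{\alpha-\epsilon},M\}$. Then $K\ell\le p$.

The strict inequalities above allow us to fix $\epsilon$ so that

$$\frac{\delta^{2-\epsilon}}{h^2}\to0,\qquad n\zeta^2h^{d+2-\epsilon}\to0,\qquad\frac{n\zeta^2\delta^{2-\epsilon}}K\to0. \tag{19}$$

For the third limit, we use both $\beta_2<2\beta+\alpha$ and $\beta_2<2\beta+d\beta_1$.

Apply Assumption 1 with $S=1+d\beta_1/\epsilon$. This gives a locality $r$ and a generator $G$ with at least $M$ outputs for large $n$. Set $\rho=2^{-r}$. Let $\theta\le\min\{\theta_0,k,1/(4d)\}$ be a small rational constant, specified below.

**The family.** Divide the blocks into $K$ equal groups. Assign $\ell$ separate coordinates of $\mu$ to each group as its seed. The labels of a group are the first $M/K$ outputs of $G$ on that seed. Each label is thus a predicate of $r$ coordinates of $\mu$, after padding with ignored inputs if necessary.

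For every cell, draw an independent key from Lemma 4 for the predicate of its block. Define

$$a_\mu=1+\theta\sum_c\bar\sigma_c(\mu)\chi_c,\qquad f\equiv\zeta.$$

For fixed keys, $a_\mu$ is affine in $\mu$. For $\mu\in[-1,1]^p$ we have $|\bar\sigma_c(\mu)|\le1$. Hence this is a $(p,\Lambda)$-family with $\mathcal U=[-1,1]^p$.

Draw $\mu^\star$ uniformly from $\{\pm1\}^p$, so that $u^\star=\zeta w[a_{\mu^\star}]$. Given $(G,\mu^\star)$, Lemma 4 shows that the cells have exactly the distribution of App. C.6.

**An accurate predictor guesses labels.** Fix an efficient predictor with worst-case risk $\mathfrak R$. Let $v$ be $\hat u/\zeta$ clipped to $[-B,B]$. Clipping cannot increase the distance to $w$. Choose a block $J$ uniformly and independently. Estimate $\mathcal D_J(v)$ with mean squared error at most $1/n$, and guess that $b_J$ is the sign of the estimate.

A circuit of polynomial size can do this. The kernel in Eq. 18, its gradient, and the constant term are polynomially bounded. The circuit stores them on a polynomial grid and evaluates the integral by Monte Carlo sampling, using the same internal randomness of the predictor at every query.

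A wrong guess has squared error at least one. Lemma 3 and Eqs. 16 and 19 therefore give

$$\Pr(\text{wrong guess})\le C\theta^2+\frac{C\,\mathfrak R}{\theta^{2r}\zeta^2h^2}+o(1). \tag{20}$$

Fix $\theta$ so that the first term is at most $1/12$.

**No efficient procedure guesses well.** We change the experiment three times. In all versions, the predictor receives the same family, which is determined by $G$ and the keys.

*Experiment 1.* In the group containing $J$, replace the cell vectors that generate the data by fresh draws from Eq. 15 with the same labels. Given $(G,\mu^\star,J)$, this is an independent resampling of at most $\delta^{-d}/K$ cells. Condition on the keys and on both media, apply Eq. 12, and then average using Eq. 16. The probability of a wrong guess changes by at most

$$C\big(n\zeta^2\delta^{2-\epsilon}/K\big)^{1/2}=o(1).$$

*Experiment 2.* Now replace the labels of that group by independent uniform signs, and draw its cell vectors using these new labels. Experiment 1 uses the seed of that group only through the output of $G$. A distinguisher given $G$ and a challenge string can therefore simulate both experiments. It samples $J$, all keys, and the other seeds, and uses the challenge as the labels of the group. It then draws the medium, generates observations, runs the guessing procedure, and checks the guess.

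This simulation has polynomial size. The modes are explicit piecewise polynomials, so their cell averages are efficiently computable. By Eq. 10 and Céa's lemma, the Galerkin solution in the range of $P_{n\Lambda}$ has error $O(1/n)$. It can be computed to that accuracy and tabulated on a polynomial grid. By Eq. 12, using this table changes the law of the data by $O(n^{-1/2})$. The rounded Gaussian observations can be sampled with total variation error $o(1)$.

Since $n$ is polynomial in $\ell$, Assumption 1 applies. The probabilities of a wrong guess in Experiments 1 and 2 differ by at most $1/3+o(1)$.

*Experiment 3.* Redraw the cell vectors of block $J$ using an independent uniform label in place of $b_J$. The coefficient changes only in a cube of side $h$. By Lemma 2 and Eq. 12, the probability of a wrong guess changes by at most

$$C\big(n\zeta^2h^{d+2-\epsilon}\big)^{1/2}=o(1).$$

The label $b_J$ is now uniform and independent of the guess. The guess is wrong with probability exactly $1/2$.

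**Conclusion.** In the original experiment, the guess is wrong with probability at least $1/6-o(1)$. Eq. 20 gives

$$\mathfrak R\ge c\,\theta^{2r}\zeta^2h^2\asymp n^{\beta_2-2\beta_1-1}.$$

This exceeds $n^{\gamma-1}$ for large $n$. $\square$

The distinguisher constructs the family itself. The lower bound is therefore unchanged if the predictor receives the explicit formulas for the modes, the generator, and all keys.

### C.8 The Exponents

*Proof of Theorem 1.* Write $\gamma_0=\min\{d/(d+2),\,d(1+2\beta)/(d+4)\}$.

**Upper bounds.** By Eq. 10, the data-only predictor $z_\omega$ has risk at most

$$C\big(\omega^d/n+\min\{\omega^{-2},\Lambda^2\omega^{-4}\}\big).$$

Optimizing $\omega$ gives exponent $\gamma_0$, and this predictor is efficient. Proposition 1 gives $\gamma_{\rm stat}\le\alpha$. Theorem 3 gives $\gamma_{\rm eff}\le\max\{\alpha,d(\alpha+2\beta)/(d+2)\}$.

**Statistical lower bounds.** Use App. C.6 with $r=\rho=1$ and $\delta=h/2$. Each block then has one cell, whose sign equals its label, and $w=\bar w_b$.

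Fix $\epsilon\in(0,1)$ and $0<\beta_1<\gamma_0/d$. Take

$$h\asymp n^{-\beta_1},\qquad\theta=\theta_1\min\{1,\Lambda h\},$$

where $\theta_1$ is a small constant. The coefficients satisfy Eq. 2, and $n\theta^2h^{d+2}\to\infty$. For large $n$ we can thus choose a constant source $\zeta\le1$ with

$$n\zeta^2\theta^2h^{d+2-2\epsilon}=1.$$

Draw $b$ uniformly. By Lemma 2 and Eq. 12, flipping one label changes the law of the data by $O(h^{\epsilon/2})$. Any guess of a label is therefore wrong with probability at least $1/2-o(1)$.

Apply Lemma 3 to $v=\hat u/\zeta$, with $\theta_1$ small enough that $C\theta^2\le1/4$. The risk averaged over $b$ is at least

$$c\,\zeta^2\theta^2h^2=c\,h^{-d+2\epsilon}/n.$$

Each of these coefficients belongs to some $(p,\Lambda)$-family, obtained by taking it as $\phi_0$. The bound therefore applies to every predictor that ignores the family. Letting $\epsilon\downarrow0$ and $d\beta_1\uparrow\gamma_0$ gives $\gamma_{\rm data}\ge\gamma_0$.

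If also $d\beta_1<\alpha$, then $M\le p$. All these coefficients then lie in the single family with $\phi_0=1$ and modes $\theta\chi_c$, so the bound applies to every predictor. Hence $\gamma_{\rm stat}\ge\min\{\alpha,\gamma_0\}$.

**Efficient lower bound.** If $\alpha\ge d\beta$, the right-hand side of Eq. 3 equals $\gamma_{\rm stat}$, and there is nothing more to prove. If $\alpha<d\beta$, then

$$\alpha<\frac{d(\alpha+2\beta)}{d+2}<d\beta.$$

Theorem 5 gives $\gamma_{\rm eff}\ge\min\{d(\alpha+2\beta)/(d+2),\,d/(d+2)\}$, which is at least the right-hand side of Eq. 3. $\square$

*Proof of Corollary 1.* By Proposition 1, such a predictor would have worst-case risk $O(p\log n/n)$. This would give $\gamma_{\rm eff}\le\alpha$. Eq. 3 gives $\gamma_{\rm eff}>\alpha$ when $\alpha<\min\{d\beta,\gamma_{\rm data}\}$. $\square$

## D LIMITATIONS

The computational lower bound is conditional and concerns the worst case over families. It does not say that a particular rough basis is hard. In the middle regime of Table 1, the hard families use a small constant source, and we do not determine the exponent in that regime when $f\equiv1$ is imposed. The lower bounds determine exponents only, and do not treat $d=1$.

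The upper bounds use a known design distribution that covers the prediction domain, and an affine dependence on the parameters. They do not cover extrapolation to unobserved regions or the dynamics of neural-network training. We report no experiments.
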